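\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\te}{t_{\mathrm{e}}}
\newcommand{\ti}{t_{\mathrm{i}}}
\newcommand{\Te}{T_{\mathrm{e}}}
\newcommand{\Ti}{T_{\mathrm{i}}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{nota}[theo]{Notation}

\begin{document}

\title[Sharp thresholds for the star paradox]{Sharp thresholds for the Bayesian star paradox under vanishing prior densities}
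\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For rooted trees on three taxa with two states, we determine how fast a bounded prior density may vanish with the internal branch length $\ti$ before the Bayesian star paradox can disappear. If the density is locally at least a multiple of $\log^{-\gamma}(1/\ti)$ with $\gamma<2$, then for almost every edge length of the star tree the paradox occurs along infinitely many sequence lengths. For $\gamma=2$ we construct a bounded continuous density under which, for almost every edge length, the posterior tree probabilities converge in probability to the prior ones. Under the lower bound $\ti^\alpha$, the least possible Hausdorff dimension of the set of paradoxical edge lengths is $2/(2+\alpha)$.
\end{abstract}

\maketitle

\section*{Introduction}

Sequences that evolve on a star tree favour none of its resolutions, yet a Bayesian analysis may give one resolution a posterior probability close to $1$. This is the \emph{star paradox}, studied by Yang and Rannala~\cite{YR} and by Lewis, Holder and Holsinger~\cite{LHH}. Steel and Matsen~\cite{SM} proved that on three taxa it persists for long sequences when the branch lengths have a regular, nowhere vanishing prior density. The limiting posterior was then studied by Yang~\cite{Y}, Susko~\cite{Su}, and Yang and Zhu~\cite{YZ}. The two standard remedies give positive prior mass to the star tree~\cite{LHH} or let the prior depend on the sequence length~\cite{YR,Y}.

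Falconnet~\cite{F} extended Steel and Matsen's theorem to \emph{tempered} priors, the widest class that we know of in the literature. Such priors may be discontinuous, but they satisfy two conditions. The first is a power expansion of a conditional distribution function at zero internal branch length. The second is a weak lower bound on the prior mass near each star tree. His theorem holds for every edge length $t$ of the star tree.

We ask what remains when the expansion is dropped, and one knows only that the prior density is bounded and is at least a multiple of some function $b$ of the internal branch length. The answer depends on $t$, and we find how small the set of paradoxical $t$ can be. Here $t$ is paradoxical if the probability of overwhelming support for each tree does not tend to zero.

For $b(y)=\log^{-\gamma}(1/y)$ with $\gamma<2$, almost every $t$ is paradoxical. For $\gamma=2$ there is a continuous density under which the posterior converges in probability to the prior on trees for almost every $t$. For $b(y)=y^\alpha$, the least possible Hausdorff dimension of the paradoxical set is $2/(2+\alpha)$. The dimension can be zero for an infinitely differentiable density which is positive on all resolved trees and satisfies Falconnet's second condition. Nevertheless, for every bounded density, that condition alone makes the paradoxical set residual.

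The change of variables and the moment ratio from which we start are due to Steel and Matsen. Our main step bounds the prior mass near a set of non-paradoxical edge lengths by an integral of the distance to this set, of the kind introduced by Marcinkiewicz, see~\cite[Chapter~I]{St}. The exceptional sets in our examples are measured by the usual covering argument of metric Diophantine approximation. Baire category was used in Bayesian asymptotics by Freedman~\cite{Fr}, for the different question of consistency.

Section~\ref{s:frame} sets up the model and Section~\ref{s:main} states the results. Section~\ref{s:ratio} presents the main inequality. Section~\ref{s:syn} reduces the two theorems to two propositions, which are proved in Section~\ref{s:proofs}. Appendix~\ref{a:all} deals with the stronger form of the paradox that holds at all large sequence lengths, and Appendix~\ref{a:key} proves the main inequality.

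\section{Bayesian framework on three taxa}\label{s:frame}

We use the model of~\cite{F,SM,YR}. For $i\in\{1,2,3\}$, let $R_i$ be the rooted clock tree with outgroup $i$, external branch length $\te$ and internal branch length $\ti$. Sites evolve independently under the symmetric two-state process. A site has pattern $0$ if the three taxa agree, and pattern $i$ if taxon $i$ differs from the other two. On $R_1$ the pattern probabilities are given by
\[
4p_0=1+\ee^{-4\te}+2\ee^{-4(\te+\ti)},\qquad
4p_1=1+\ee^{-4\te}-2\ee^{-4(\te+\ti)},
\]
and $4p_2=4p_3=1-\ee^{-4\te}$. Those on $R_2$ and $R_3$ follow by symmetry.

The prior gives weight $\pi_i>0$ to $R_i$, with $\pi_1+\pi_2+\pi_3=1$. On each tree the branch lengths $(\Te,\Ti)$ have the same density $\omega$ on $[0,\infty)^2$. The symbols $\Prob$ and $\E$ refer to the prior. The data are the pattern counts $\nn=(n_0,n_1,n_2,n_3)$ of $n$ sites, and we put $m=n-n_0$. They are generated on the star tree with edge length $t>0$, and $\Prob_t$ denotes their law. The true pattern probabilities are
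\[
q=(1-x_t,\,x_t/3,\,x_t/3,\,x_t/3),\qquad x_t=\tfrac34(1-\ee^{-4t}).
\]
The map $t\mapsto x_t$ is a diffeomorphism onto $(0,3/4)$, so it preserves null sets, Hausdorff dimension and Baire category. Throughout, $c$ and $C$ are positive constants which may change from line to line.

\begin{nota}
Let $z=1-p_0$, $u=(p_1-p_2)/z$ and $\zeta(u)=(1+2u)(1-u)^2$. Let $Z$ and $U$ be the values of $z$ and $u$ at $(\Te,\Ti)$, and put
\[
V=\zeta(U),\qquad W=(1+2U)/(1-U),\qquad L_{n,m}=(1-Z)^{n-m}Z^mV^{m/3}.
\]
\end{nota}

Almost surely $0<U<1$. Since $p_1=z(1+2u)/3$ and $p_2=z(1-u)/3$, the posterior probability $\Prob(R_i\,|\,\nn)$ is proportional to $\pi_i\E(\Pi_i)$, where
\begin{equation}\label{e:lik}
\Pi_i=3^{-m}L_{n,m}W^{n_i-m/3}.
\end{equation}
The change of variables is inverted by
\[
\ee^{-4\te}=1-\tfrac43z(1-u),\qquad \ee^{-4(\te+\ti)}=1-\tfrac23z(2+u).
\]
It sends $(x_t,0)$ to $(t,0)$. On $u=0$ one has $\ti=0$, $\partial\te/\partial z>0$ and $\partial\ti/\partial u>0$. Hence, for every compact interval $K\subset(0,3/4)$ and every small enough $u_0\le1/2$, the map $(z,u)\mapsto(\te,\ti)$ is a diffeomorphism of $K\times[0,u_0]$ onto its image, and $cu\le\ti\le Cu$ there. We call such a rectangle \emph{regular}.

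\begin{lemm}\label{l:gauss}
Fix $t>0$, $A>0$ and a regular rectangle $\Omega=[x-u_0,x+u_0]\times[0,u_0]$, where $x=x_t$. For $|m-nx|\le A\sqrt n$ and $|D|\le A\sqrt n$, let
\[
F(z)=\Big(\frac zx\Big)^m\Big(\frac{1-z}{1-x}\Big)^{n-m},\qquad
G(u)=\zeta(u)^{m/3}\Big(\frac{1+2u}{1-u}\Big)^D.
\]
For large $n$, uniformly in $m$ and $D$, one has $FG\le C\ee^{-cn}$ outside $\Omega$, and on $\Omega$
\[
c\ee^{-Cn(z-x)^2}\le F(z)\le C\ee^{-cn(z-x)^2},\qquad
c\ee^{-Cnu^2}\le G(u)\le C\ee^{-cnu^2}.
\]
\end{lemm}

\begin{proof}
On $\Omega$, the function $\log F$ vanishes at $x$, has derivative $O(\sqrt n)$ there, and has second derivative between $-Cn$ and $-cn$. Also $\zeta(u)=1-3u^2+2u^3$, so $\log G$ is the sum of a term between $-Cnu^2$ and $-cnu^2$ and a term $O(\sqrt n\,u)$. This gives the bounds on $\Omega$.

Let $\hat q=n^{-1}(n-m,\,m/3+D,\,m/3-D/2,\,m/3-D/2)$, a probability vector within $O(n^{-1/2})$ of $q$. In terms of the Kullback--Leibler divergence,
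\[
\log(FG)=n\KL(\hat q\|q)-n\KL(\hat q\|p).
\]
The first term is bounded. Outside $\Omega$ the vector $p$ stays away from $q$, so Pinsker's inequality gives $\KL(\hat q\|p)\ge c$.
\end{proof}

\section{The set of paradoxical edge lengths}\label{s:main}

\subsection{Main results}

We define the paradox by the conclusion of Steel and Matsen's theorem.

\begin{defi}
The paradoxical set $\PP(\omega)$ consists of the $t>0$ such that, for every $i$ and every $\varepsilon>0$,
\begin{equation}\label{e:par}
\limsup_{n\to\infty}\ \Prob_t\big(\Prob(R_i\,|\,\nn)\ge1-\varepsilon\big)>0.
\end{equation}
\end{defi}

\begin{defi}
A \emph{floor} is a continuous nondecreasing function $b:[0,\infty)\to[0,1]$ which is positive on $(0,\infty)$. Its exponents, which lie in $[0,\infty]$, are
\[
\alpha(b)=\liminf_{y\to0}\frac{\log(1/b(y))}{\log(1/y)},\qquad
\gamma(b)=\liminf_{y\to0}\frac{\log(1/b(y))}{\log\log(1/y)}.
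\]
The class $\DD(b)$ consists of the bounded probability densities $\omega$ such that, for every compact $J\subset(0,\infty)$, there is $c>0$ with
\[
\omega(\te,\ti)\ge c\,b(\ti)\qquad(\te\in J,\ 0<\ti\le c).
\]
\end{defi}

Members of $\DD(b)$ need not be continuous. Note that $\alpha(b)>0$ implies $\gamma(b)=\infty$. We also need the second condition of~\cite[Definition~2.3]{F}, namely
\begin{equation}\label{e:F2}
\lim_{n\to\infty}n^{-1}\log\Prob(t\le\Te\le t+1/n,\ \Ti\le1/n)=0\quad\text{for every }t>0.
\end{equation}
It holds throughout $\DD(b)$ if $y\log b(y)\to0$ as $y\to0$.

\begin{theo}\label{t:lower}
Let $\omega$ be a bounded density and $b$ a floor.
\begin{enumerate}
\item[(i)] If $\omega\in\DD(b)$ and $\gamma(b)<2$, then Lebesgue almost every $t>0$ belongs to $\PP(\omega)$.
\item[(ii)] If $\omega\in\DD(b)$, then $\PP(\omega)$ has Hausdorff dimension at least $2/(2+\alpha(b))$ in every nonempty open subinterval of $(0,\infty)$.
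\item[(iii)] If \eqref{e:F2} holds, then $\PP(\omega)$ is residual in $(0,\infty)$.
\end{enumerate}
\end{theo}

\begin{theo}\label{t:example}
Let $b$ be a floor with $\gamma(b)\ge2$. There exist a continuous density $\omega\in\DD(b)$, positive wherever $\ti>0$, and a Lebesgue null set $\NN$ of Hausdorff dimension at most $2/(2+\alpha(b))$, such that for every positive $t\notin\NN$ and every $i$,
\[
\Prob(R_i\,|\,\nn)\longrightarrow\pi_i\quad\text{in $\Prob_t$-probability.}
\]
If $b$ is $C^\infty$ on $(0,\infty)$, then $\omega$ is $C^\infty$ on $(0,\infty)^2$. If $\alpha(b)=\infty$ and $b$ is $C^\infty$ on $[0,\infty)$, then $\omega$ is $C^\infty$ on $[0,\infty)^2$.
\end{theo}

In Theorem~\ref{t:example} one has $\PP(\omega)\subset\NN$, so the two theorems match.

\begin{coro}
Let $b$ be a floor. The set $\PP(\omega)$ has full measure for every $\omega\in\DD(b)$ if and only if $\gamma(b)<2$. Moreover,
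\[
\min_{\omega\in\DD(b)}\dim_{\mathrm H}\PP(\omega)=\frac2{2+\alpha(b)}.
\]
\end{coro}

\subsection{Motivation and examples}

The following heuristic explains the exponents. With $n$ sites, the likelihood is concentrated on a window of side $h=n^{-1/2}$ around $(t,0)$. The floor puts mass about $b(h)h^2$ in this window, and this mass distinguishes between the trees. A bump of the density of side $\beta h$ next to the line $\ti=0$ has mass about $\beta^2h^2$. If $\beta$ is small, it does not distinguish between them. So bumps spaced $h$ apart hide the floor when $\beta\gg\sqrt{b(h)}$.

Each bump becomes visible for larger $n$, and produces the paradox at the edge lengths lying under it. At the scale $h=2^{-k}$, these form a proportion $\beta$ of all edge lengths. The relevant series is thus roughly $\sum_k\sqrt{b(2^{-k})}$, which gives the threshold $\gamma=2$. For $b(y)=y^\alpha$ one gets $2^k$ intervals of length $2^{-k(1+\alpha/2)}$, which gives the dimension $2/(2+\alpha)$. To reach the critical case $\gamma=2$, we shall extend each bump by a thin tail in the direction of $u$.

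As an example, take $b(y)=\exp(-y^{-1/2})$. Theorem~\ref{t:example} gives a bounded density which is $C^\infty$ on the closed quadrant, is positive wherever $\ti>0$, and satisfies~\eqref{e:F2}. Its paradoxical set is residual and has dimension zero. Thus Falconnet's first condition cannot be omitted from~\cite[Theorem~2.4]{F}. Likewise, the hypothesis of a nonzero density in~\cite{SM} and in~\cite[Proposition~2.5]{F} must include the line $\ti=0$.

Falconnet's theorem gives \eqref{e:par} with a lower limit. The next proposition, proved in Appendix~\ref{a:all}, shows that no vanishing floor can give this.

\begin{prop}\label{p:all}
Let $b$ be a floor.
\begin{enumerate}
\item[(i)] If $b(0)>0$, then \eqref{e:par} holds with a lower limit for every $\omega\in\DD(b)$ and every $t>0$.
\item[(ii)] If $b(0)=0$, there are a continuous $\omega\in\DD(b)$ and a sequence of values of $n$ along which $\Prob(R_i\,|\,\nn)\to\pi_i$ in $\Prob_t$-probability, for every $i$ and every $t>0$.
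\end{enumerate}
\end{prop}

\section{An averaged form of Steel and Matsen's ratio}\label{s:ratio}

The proofs in~\cite{F,SM} bound from below the ratio of $\E(V^s(1-V))$ to $\E(V^s)$, conditionally on $Z$. We use an unconditional version, and study the set where it is small.

\begin{nota}
Let $Y=1-Z+ZV^{1/3}$ and $X=ZV^{1/3}/Y$, so that
\[
L_{n,m}=Y^nX^m(1-X)^{n-m}.
\]
For $0\le m\le n$, let
\[
\rho(n,m)=n\,\frac{\E((1-Y)L_{n,m})}{\E(L_{n,m})}.
\]
For $\kappa>0$ and $N\ge1$, let $\EE_{\kappa,N}$ be the set of $x\in[0,1]$ such that, for every $n\ge N$, some $m\in\{0,\dots,n\}$ satisfies $|m-nx|\le\sqrt n$ and $\rho(n,m)\le\kappa$.
\end{nota}

Each $\EE_{\kappa,N}$ is closed, being an intersection of finite unions of closed intervals. From $1-Y=Z(1-V^{1/3})$ and $U^2\le1-V\le3U^2$ we get
\begin{equation}\label{e:Y}
ZU^2/3\le1-Y\le3U^2.
\end{equation}
The next lemma is essentially Steel and Matsen's argument.

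\begin{lemm}\label{l:sm}
Fix $t$, $\kappa$, $\varepsilon>0$ and $i$. There is $\delta>0$ such that
\[
\Prob_t\big(\Prob(R_i\,|\,\nn)\ge1-\varepsilon\big)\ge\delta
\]
for every large $n$ with the property that $\rho(n,m)>\kappa$ whenever $|m-nx_t|\le\sqrt n$. In particular, if $t\notin\PP(\omega)$, then $x_t\in\bigcup_N\EE_{\kappa,N}$ for every $\kappa>0$.
\end{lemm}

\begin{proof}
For $\lambda>0$, consider the event that $|m-nx_t|\le\sqrt n$ and $n_j-m/3\le-\lambda\sqrt n$ for both $j\ne i$. By the central limit theorem, its probability has a positive limit. On this event $n_i-m/3\ge2\lambda\sqrt n$. Since $W\ge\ee^U$, formulas \eqref{e:lik} and \eqref{e:Y} give $3^m\E(\Pi_j)\le\E(L_{n,m})$ for $j\ne i$, and
\[
3^m\E(\Pi_i)\ge2\lambda^2n\,\E(U^2L_{n,m})\ge\tfrac23\lambda^2\kappa\,\E(L_{n,m}).
\]
It remains to choose $\lambda$ large.
\end{proof}

Our main inequality says that the prior can have substantial mass near $\EE_{\kappa,N}$ only if this set has substantial gaps nearby. It is proved in Appendix~\ref{a:key}.

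\begin{prop}\label{p:key}
Let $\omega$ be bounded, let $K\subset(0,3/4)$ be a compact interval and let $0<\eta\le1/2$. There is $\kappa=\kappa(K,\eta)>0$ with the following property. Let $E$ be a nonempty compact set, contained in the interior of $K$ and in some $\EE_{\kappa,N_0}$, and let $d(x)=\dist(x,E)$. Then
\[
\Prob(t\le\Te\le t+h,\ \Ti\le2h)\le Ch\int_K\ee^{-|x-x_t|/h}\min\Big\{1,\frac{d(x)}h\Big\}^{1-\eta}\dd x+C\ee^{-c/h^2},
\]
uniformly over all $t$ with $x_t\in E$ and all small enough $h$ such that $1/h$ is an integer.
\end{prop}

\section{Synopsis of the proofs of Theorems~\ref{t:lower} and~\ref{t:example}}\label{s:syn}

\subsection{The lower bounds}

For $K$ and $E$ as above, a \emph{gap} of $E$ is a connected component of $K\setminus E$. We write $|\cdot|$ for Lebesgue measure.

\begin{prop}\label{p:gaps}
In the setting of Proposition~\ref{p:key}, assume that $\omega\in\DD(b)$ and $|E|>0$. Let $0<s\le1$ satisfy
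\begin{equation}\label{e:series}
\sum_{k\ge1}2^{k(1-s)}\,b(2^{-k})^{s/(2-\eta)}=\infty.
\end{equation}
Then $\sum_I|I|^s=\infty$, where $I$ runs over the gaps of $E$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Fix a nondegenerate compact interval $J$ in the interior of a compact interval $K\subset(0,3/4)$. Let $\PP'=\{x_t:t\in\PP(\omega)\}$. In each part we choose $\eta$ and take $\kappa=\kappa(K,\eta)$. By Lemma~\ref{l:sm},
\begin{equation}\label{e:cover}
J\setminus\PP'\subset\bigcup_N\EE_{\kappa,N}.
\end{equation}

(i) Choose $\gamma'$ and $\eta$ with $\gamma(b)<\gamma'<2-\eta$. There are arbitrarily large $k$ with $b(2^{-k})\ge ck^{-\gamma'}$. For such $k$ and $s=1$, the first $k$ terms of \eqref{e:series} add up to at least $ck^{1-\gamma'/(2-\eta)}$, so the series diverges. The gaps of any set have total length at most $|K|$. Hence Proposition~\ref{p:gaps} forces $|J\cap\EE_{\kappa,N}|=0$ for every $N$, and $J\setminus\PP'$ is null.

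(ii) We may assume $\alpha(b)<\infty$. Let $0<s<2/(2+\alpha(b))$, and choose $\alpha'>\alpha(b)$ and $\eta$ with $s(1+\alpha'/(2-\eta))<1$. There are arbitrarily large $k$ with $b(2^{-k})\ge c2^{-\alpha'k}$, so the terms of \eqref{e:series} are unbounded.

Suppose that $J\cap\PP'$ has zero $s$-dimensional Hausdorff measure. Cover it by open intervals $O_l$ with $\sum_l|O_l|^s<|J|^s$. Then $\sum_l|O_l|<|J|$, so the compact set $\Gamma=J\setminus\bigcup_lO_l$ has positive measure. Let $\Gamma^*\subset\Gamma$ be the support of Lebesgue measure restricted to $\Gamma$. By \eqref{e:cover} and Baire's theorem, there is a closed interval $J'$, whose interior meets $\Gamma^*$, such that $E=\Gamma^*\cap J'$ lies in some $\EE_{\kappa,N}$. The definition of $\Gamma^*$ gives $|E|>0$.

Apart from the two extreme ones, every gap $I$ of $E$ lies in $J$ and misses $\Gamma^*$. So $I$ is covered, up to a null set, by the intervals $O_l$ which meet it. Each $O_l$ misses $E$, and therefore meets at most one gap. By subadditivity of $y\mapsto y^s$,
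\[
\sum_I|I|^s\le2+\sum_l|O_l|^s<\infty.
\]
This contradicts Proposition~\ref{p:gaps}.

(iii) Take $\eta=1/2$. Suppose that $J\cap\EE_{\kappa,N}$ contains a nondegenerate closed interval $E$, with midpoint $x_t$. Since $d$ vanishes on $E$, the right side in Proposition~\ref{p:key} is $O(\ee^{-c/h})$. This contradicts \eqref{e:F2}. So each $J\cap\EE_{\kappa,N}$ is nowhere dense, and $J\setminus\PP'$ is meagre.
\end{proof}

\subsection{The construction}\label{s:constr}

For a floor $b$, let
\[
B_k=\sup_{y\ge0}\,b(y)\exp(-2^ky)\le b(2^{-k/2})+\exp(-2^{k/2}).
\]
Assume that $\gamma(b)\ge2$ and write $\alpha=\alpha(b)$. Then $B_k=O(k^{-\gamma'})$ for every $\gamma'<2$. If $0<\alpha'<\alpha$, then $b(y)\le Cy^{\alpha'}$, so $B_k=O(2^{-\alpha'k})$.

We choose relative widths $\beta_k$, widths $\ell_k=\beta_k2^{-k}$, amplitudes $a_k$ and a function $\Lambda$ as follows.
\[
\begin{array}{c|c|c|c}
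 &\beta_k&a_k&\Lambda(y)\\ \hline
\alpha=0&k^{-1}(\log k)^{-3}&1/\log k&\log\log(1/y)\\
0<\alpha<\infty&2^{-\alpha k/2}&1/\log k&\log(1/y)\\
\alpha=\infty&2^{-\theta_kk}&\ell_k^{\theta_k}&\log(1/y)
\end{array}
\]
In the last row, $1\le\theta_k\le\log k$, and $\theta_k$ increases to infinity so slowly that $B_k=o(a_k\beta_k^2)$. This is possible because $k^{-1}\log B_k\to-\infty$ in that case. We use only indices $k\ge k_0$, where $k_0\ge3$ is so large that $\beta_k\le1/4$.

In all three cases, $B_k=o(a_k\beta_k^{2-\varepsilon})$ for every fixed $\varepsilon>0$. A diagonal argument gives $\varepsilon_k\in(0,1/2]$ with $\varepsilon_k\to0$ such that $\sigma_k=a_k\beta_k^{2-\varepsilon_k}$ satisfies
\begin{equation}\label{e:sigma}
B_k=o(\sigma_k),\qquad \log(1/\sigma_k)=o\big(\Lambda(2^{-k})^2\big).
\end{equation}
The second relation holds because $\log(1/\sigma_k)$ is $O(\log k)$, $O(k)$ and $O(k\log^2k)$ in the three cases.

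Fix a nondecreasing $C^\infty$ function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $f_k(z,u)=a_k\varphi_k(z)\psi_k(u)$, where
\begin{align*}
\varphi_k(z)&=\sum_{\xi\in2^{-k}\mathbb Z,\ \xi\ge1/k}\big(1-\chi(2|z-\xi|/\ell_k)\big),\\
\psi_k(u)&=\chi(u/\ell_k)\,\big(1-\chi(2^ku)\big)\,(u/\ell_k)^{\varepsilon_k-1}.
\end{align*}
Let $f=\sum_{k\ge k_0}f_k$. With a normalizing constant $c_0$, put
\begin{gather*}
\omega(\te,\ti)=c_0\,\ee^{-\te-\ti}\big(b(\ti)+f(z,u)\big),\\
\NN=\big\{t>0:\dist(x_t,2^{-k}\mathbb Z)<\ell_k\Lambda(\ell_k)\text{ for infinitely many }k\big\}.
\end{gather*}
Call the data \emph{$A$-typical} if $|m-nx_t|\le A\sqrt n$ and $|n_i-m/3|\le A\sqrt n$ for $i=1,2,3$.

\begin{prop}\label{p:conc}
For this density, fix $t\notin\NN$, $A>0$ and $0<\delta\le1$. For each $i$, uniformly over $A$-typical data,
\begin{equation}\label{e:conc}
\E(\Pi_i\,;\,U>\delta/\sqrt n)\big/\E(\Pi_i)\longrightarrow0\qquad(n\to\infty).
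\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:example}]
\emph{Regularity.} The functions $z$ and $zu$ of $(\te,\ti)$ are smooth on $[0,\infty)^2$, with bounded derivatives, and $f_k$ vanishes when $z<1/(2k)$. So $f_k$ is a smooth function of $(\te,\ti)$ on the closed quadrant. Its derivatives of order $r$ are $O(a_k\ell_k^{-2r})$, since every fixed power of $k$ is $O(1/\ell_k)$.

We have $0\le\varphi_k\le1$, $0\le\psi_k(u)\le(\ell_k/u)^{1/2}\1\{u\ge\ell_k\}$ and $\ell_{k+1}\le\ell_k/2$. Hence $\sum_k\psi_k\le4$. Since $a_k\le1$ and $a_k\to0$, the series $f$ converges uniformly and $f\le4$. Thus $\omega$ is continuous, is positive for $\ti>0$, and belongs to $\DD(b)$. On the open quadrant $u>0$, so the series is locally finite there. If $\alpha=\infty$, then $\sum_ka_k\ell_k^{-2r}<\infty$ for every $r$. The smoothness assertions follow.

\emph{Size of $\NN$.} The $k$th condition in the definition of $\NN$ confines $x_t$ to $O(2^k)$ intervals of length $2\ell_k\Lambda(\ell_k)$. The series $\sum_k2^k(\ell_k\Lambda(\ell_k))^s$ converges for every $s>2/(2+\alpha)$. If $\alpha=0$ it also converges for $s=1$, because its terms are then $O(k^{-1}(\log k)^{-2})$. So $\NN$ is null and has dimension at most $2/(2+\alpha)$.

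\emph{Convergence.} Let $t\notin\NN$. For $A$-typical data and large $n$, on the event $\{U\le\delta/\sqrt n\}$,
\[
|\log(\Pi_i/\Pi_j)|=|n_i-n_j|\log W\le8A\delta.
\]
By \eqref{e:conc}, $|\log(\E(\Pi_i)/\E(\Pi_j))|\le8A\delta+o(1)$. As $\delta$ is arbitrary, $\Prob(R_i\,|\,\nn)\to\pi_i$ uniformly over $A$-typical data. By Chebyshev's inequality, the data fail to be $A$-typical with probability at most $C/A^2$. Letting $A\to\infty$ completes the proof.
\end{proof}

\section{Proofs of Propositions~\ref{p:gaps} and~\ref{p:conc}}\label{s:proofs}

\subsection{Proof of Proposition~\ref{p:gaps}}

Write $h=2^{-k}$ and $r_k=h\,b(h)^{1/(2-\eta)}$. Then $r_{k+1}\le r_k/2$, and \eqref{e:series} reads $\sum_k2^kr_k^s=\infty$. The indices with $b(h)<\ee^{-1/h}$ contribute a finite amount to this series. We discard them, together with finitely many small indices.

The left side in Proposition~\ref{p:key} is at least $ch^2b(h)$, uniformly for $x_t\in E$. For the remaining indices, this absorbs the term $C\ee^{-c/h^2}$. Let $x_0\in E$. A gap $I$ lies on one side of $x_0$, and $d\le|I|$ on $I$. Therefore
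\[
\int_I\ee^{-|x-x_0|/h}\min\{1,d(x)/h\}^{1-\eta}\dd x\le h\,\ee^{-\dist(x_0,I)/h}(|I|/h)^{2-\eta}.
\]
Put $v_{I,k}=|I|/r_k$ and $\tau_I=\ee^{-\dist(x_0,I)/h}v_{I,k}^{2-\eta}$. Proposition~\ref{p:key} now gives $\sum_I\tau_I\ge c$. Either some $\tau_I$ exceeds $1$ or none does, and in both cases
\[
\min\{c,1\}\le\sum_I\min\{\tau_I,\tau_I^{s/4}\}
\le\sum_I\ee^{-s\dist(x_0,I)/(4h)}\min\{v_{I,k}^{3/2},v_{I,k}^{s/2}\}.
\]
We integrate over $x_0\in E$. Since $E$ misses $I$, each exponential has integral at most $8h/s$. Multiplying by $r_k^s/h$, we obtain
\[
|E|\,2^kr_k^s\le C\sum_I|I|^s\min\{v_{I,k}^{3/2-s},v_{I,k}^{-s/2}\}.
\]
As $v_{I,k+1}\ge2v_{I,k}$, the sum over $k$ of the last minimum is bounded by a constant depending only on $s$. The sum of the left side over the remaining indices is infinite. Hence $\sum_I|I|^s=\infty$. \qed

\subsection{Proof of Proposition~\ref{p:conc}}

Let $x=x_t$ and $h=n^{-1/2}$, and define $j$ by $2^{-j-1}<h\le2^{-j}$. Take $\Omega$, $F$ and $G$ as in Lemma~\ref{l:gauss}, with $D=n_i-m/3$. Then $\Pi_i$ is $F(Z)G(U)$ times a factor which does not depend on the branch lengths. For a nonnegative function $g$ on $\Omega$, write
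\[
\langle g\rangle=\iint_\Omega FGg\,\dd z\,\dd u,\qquad
\langle g\rangle_\delta=\langle g\,\1\{u>\delta h\}\rangle.
\]
On $\Omega$, the density of $(Z,U)$ lies between two constant multiples of $b(\ti)+f$. The ratio in \eqref{e:conc} is therefore at most
\begin{equation}\label{e:ratio}
C\,\frac{\ee^{-cn}+\langle b(\ti)\rangle+\langle f\rangle_\delta}{\langle f\rangle}.
\end{equation}

\emph{The denominator.} Let $\xi$ be a point of $2^{-j}\mathbb Z$ nearest to $x$. For large $n$ one has $\xi\ge1/j$. On the rectangle given by $|z-\xi|\le\ell_j/2$ and $2^{-j-1}\le u\le2^{-j}$, we have $FG\ge c$ and $f_j\ge a_j\beta_j^{1-\varepsilon_j}$. This rectangle has area $\beta_j4^{-j}/2$, so
\begin{equation}\label{e:den}
\langle f\rangle\ge c\,\sigma_jh^2.
\end{equation}
Since $\log(1/(\sigma_jh^2))=O(j^2)$, it follows that $\ee^{-cn}=o(\langle f\rangle)$.

\emph{The floor.} On $\Omega$ we have $b(\ti)\le B_j\ee^{Cu/h}$. By Lemma~\ref{l:gauss},
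\begin{equation}\label{e:floor}
\langle b(\ti)\rangle\le CB_jh^2.
\end{equation}
This is $o(\langle f\rangle)$ by \eqref{e:sigma} and \eqref{e:den}.

It remains to bound $\langle f\rangle_\delta$. Fix $M>2/\delta$, and split the series $f$ according to the size of $\ell_k$.

\emph{Terms with $\ell_k>h/M$.} Since $t\notin\NN$, we can choose $k_1$ so that $\dist(x,2^{-k}\mathbb Z)\ge\ell_k\Lambda(\ell_k)$ and $\Lambda(\ell_k)\ge2$ for $k\ge k_1$, and so that $y\Lambda(y)$ is increasing on $(0,\ell_{k_1}]$. The terms with $k<k_1$ are supported in $\{u\ge\ell_{k_1}\}$ and contribute $O(\ee^{-cn})$. On the support of any other term of this group,
\[
|z-x|\ge\tfrac12\ell_k\Lambda(\ell_k)\ge\frac h{2M}\Lambda(h/M)\ge\frac h{2M}\Lambda(2^{-j}).
\]
As $f\le4$, these terms together contribute at most
\[
Ch^2\exp\big(-c\Lambda(2^{-j})^2/M^2\big).
\]
This is again $o(\langle f\rangle)$, by \eqref{e:sigma} and \eqref{e:den}.

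\emph{Terms with $\ell_k\le h/M$.} The function $u^{1-\varepsilon_k}\psi_k(u)$ is nonincreasing for $u\ge2\ell_k$. Hence $\psi_k(u)\le\psi_k(\delta h)$ for $u\ge\delta h$, and $\psi_k(v\delta h)\ge v^{\varepsilon_k-1}\psi_k(\delta h)$ for $2/(\delta M)\le v\le1$. Lemma~\ref{l:gauss} gives
\[
\int_{\delta h}^{u_0}G\psi_k\,\dd u\le Ch\,\psi_k(\delta h),\qquad
\int_0^{\delta h}G\psi_k\,\dd u\ge c\,\delta h\,\psi_k(\delta h)\int_{2/(\delta M)}^1v^{\varepsilon_k-1}\dd v,
\]
with constants independent of $k$ and $M$. The least index in this group tends to infinity with $n$, and $\varepsilon_k\to0$. So for large $n$ the last integral is at least $\frac12\log(\delta M/2)$ for all these $k$. Since $FGf_k$ is a function of $z$ times a function of $u$, we get
\[
\langle f_k\rangle_\delta\le\frac C{\delta\log(\delta M/2)}\,\langle f_k\rangle.
\]

Summing over $k$, we find that the upper limit of \eqref{e:ratio} is at most $C/(\delta\log(\delta M/2))$, uniformly over $A$-typical data. Now let $M\to\infty$. \qed

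\appendix

\section{Proof of Proposition~\ref{p:all}}\label{a:all}

(i) Let $h=n^{-1/2}$ and $|m-nx_t|\le\sqrt n$. Apply Lemma~\ref{l:gauss} with $D=0$, so that $L_{n,m}$ is proportional to $F(Z)G(U)$. Since $\omega$ is bounded, $\E(F(Z)G(U))\le Ch^2$. Since $b(0)>0$, the event $\{|Z-x_t|\le h,\ h\le U\le2h\}$ has probability at least $ch^2$. On this event $n(1-Y)F(Z)G(U)\ge c$, by \eqref{e:Y}. Thus $\rho(n,m)\ge c$ for all large $n$, and Lemma~\ref{l:sm} applies.

(ii) Since $b(0)=0$, the numbers $B_j$ of Section~\ref{s:constr} tend to $0$. Choose positive integers $j_1<j_2<\cdots$ so that, with $h_k=2^{-j_k}$ and $y_k=2^{-k}h_k$,
\[
B_{j_k}\le8^{-k},\qquad h_{k+1}\le y_k^2.
\]
Let $g$ be a nonzero continuous function with values in $[0,1]$ and support in $[1,2]$. Put $f(\ti)=\sum_{l\ge1}2^{-l}g(\ti/y_l)$, and take $\omega$ proportional to $\ee^{-\te-\ti}(b(\ti)+f(\ti))$. This is a continuous member of $\DD(b)$.

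Fix $t$, $A$ and $\delta$, and let $n=h_k^{-2}$. The bounds \eqref{e:ratio} and \eqref{e:floor} hold as before, and give $\langle b(\ti)\rangle\le C8^{-k}h_k^2$. The term $l=k$, restricted to $|\te-t|\le h_k$, gives $\langle f\rangle\ge c4^{-k}h_k^2$. For large $k$, the terms $l\ge k$ vanish on $\Omega\cap\{u>\delta h_k\}$. On $\Omega$, the terms $l<k$ are supported in $\{u\ge c\sqrt{h_k}\}$, so $\langle f\rangle_\delta\le C\ee^{-c/h_k}$. As $h_k\le2^{-k}$, it follows that \eqref{e:conc} holds along $n=h_k^{-2}$. We conclude as in the last step of the proof of Theorem~\ref{t:example}. \qed

\section{Proof of Proposition~\ref{p:key}}\label{a:key}

Let $N=h^{-2}$, which we may assume to be at least $N_0$. For $x_t\in E$ and $n\ge N$, put
\[
w(x)=\ee^{-|x-x_t|/h},\qquad S_n=\E\big(w(X)Y^n\,;\,X\in K\big).
\]
On the event $\{t\le\Te\le t+h,\ \Ti\le2h\}$ we have $|X-x_t|\le Ch$ and $U\le Ch$. For small $h$ this gives $X\in K$, $w(X)\ge c$ and $Y^N\ge c$. It therefore suffices to prove the stated upper bound for $S_N$. We estimate the differences
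\[
S_n-S_{n+1}=\E\big(w(X)(1-Y)Y^n\,;\,X\in K\big),
\]
treating separately the parts where $d(X)>n^{-1/2}$ and where $d(X)\le n^{-1/2}$. No constant below depends on $t$, $N$ or $n$.

\emph{Away from $E$.} On $\{X\in K\}$ we have $Z\ge X\ge\min K$, so $cU^2\le1-Y\le3U^2$ by \eqref{e:Y}. Moreover
\[
Z=\frac X{X+(1-X)\zeta(U)^{1/3}}.
\]
For small $u_1>0$, this formula maps $K\times[0,u_1]$ smoothly into a regular rectangle. As $\omega$ is bounded, $(X,U)$ has a bounded density on $K\times[0,u_1]$. On $\{X\in K,\ U>u_1\}$ we have $Y^n\le\ee^{-cn}$. Integrating $\ee^{-cnu^2}$ and $u^2\ee^{-cnu^2}$ in $u$ gives
\begin{equation}\label{e:decay}
S_n\le Cn^{-1/2},
\end{equation}
and
\begin{multline}\label{e:far}
\E\big(w(X)(1-Y)Y^n\,;\,X\in K,\ d(X)>n^{-1/2}\big)\\
\le Cn^{-3/2}\int_Kw(x)\1\{d(x)>n^{-1/2}\}\,\dd x+C\ee^{-cn}.
\end{multline}

\emph{Near $E$.} Let $\{\xi_j\}$ be a maximal $n^{-1/2}$-separated subset of $E$. Since $E\subset\EE_{\kappa,N_0}$, there are integers $m_j$ with $|m_j-n\xi_j|\le\sqrt n$ and $\rho(n,m_j)\le\kappa$. Using the divergence between Bernoulli laws, define
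\[
H(x)=\sum_jw(\xi_j)\exp\big(-n\KL(m_j/n\,\|\,x)\big).
\]
Then $H(X)Y^n$ is a linear combination of the $L_{n,m_j}$ with positive coefficients. Hence
\begin{equation}\label{e:H}
\E\big(H(X)(1-Y)Y^n\big)\le\frac\kappa n\,\E\big(H(X)Y^n\big).
\end{equation}
We compare $H$ with $w$ by means of the inequalities
\[
2(y-x)^2\le\KL(y\|x)\le\frac{(y-x)^2}{x(1-x)},\qquad
|\log w(x)-\log w(y)|\le\sqrt n\,|x-y|.
\]
If $x\in K$ and $d(x)\le n^{-1/2}$, some $j$ satisfies $|x-\xi_j|\le2n^{-1/2}$, and so $|x-m_j/n|\le3n^{-1/2}$. This one term shows that $w(x)\le C_1H(x)$, where $C_1$ depends only on $K$. For arbitrary $x$, put $v_j=\sqrt n\,|x-\xi_j|$. Then
\[
H(x)\le w(x)\sum_j\exp\big(v_j-2(v_j-1)_+^2\big)\le C_2w(x),
\]
where $C_2$ is absolute because the $\xi_j$ are separated. Finally, $H(x)\le C\ee^{-cn}$ for $x\notin K$, since $H$ has $O(\sqrt n)$ terms and $E$ lies in the interior of $K$.

Choose $\kappa=\eta/(2C_1C_2)$, which depends only on $K$ and $\eta$. By \eqref{e:H},
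\begin{equation}\label{e:near}
\E\big(w(X)(1-Y)Y^n\,;\,X\in K,\ d(X)\le n^{-1/2}\big)\le\frac\eta{2n}S_n+C\ee^{-cn}.
\end{equation}

\emph{Iteration.} Adding \eqref{e:far} and \eqref{e:near}, we obtain
\[
\Big(1-\frac\eta{2n}\Big)S_n\le S_{n+1}+\Delta_n,
\]
where $\Delta_n$ is the right side of \eqref{e:far} with new constants. Let
\[
\mu_n=\prod_{l=N}^{n-1}\Big(1-\frac\eta{2l}\Big)^{-1}\le C(n/N)^{\eta/2}.
\]
Then $\mu_nS_n\le\mu_{n+1}S_{n+1}+\mu_{n+1}\Delta_n$, and $\mu_nS_n\to0$ by \eqref{e:decay}. Summing over $n\ge N$ gives
\[
S_N\le CN^{-\eta/2}\int_Kw(x)\sum_{n\ge\max\{N,\,d(x)^{-2}\}}n^{(\eta-3)/2}\,\dd x+C\ee^{-cN},
\]
where the inner sum is empty if $d(x)=0$. This sum is at most $C\min\{h,d(x)\}^{1-\eta}$, and $N^{-\eta/2}=h^\eta$. Therefore
\[
S_N\le Ch\int_Kw(x)\min\{1,d(x)/h\}^{1-\eta}\,\dd x+C\ee^{-c/h^2},
\]
which proves Proposition~\ref{p:key}. \qed

\end{document}
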